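# Positive incremental Expectation Maximization for finite-sum optimization: variance reduction without negative weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast incremental versions of EM subtract old conditional expectations from new ones. Their statistic may therefore leave the set on which the M step is defined. We ask whether this is the price of their speed. Call an algorithm *positive* if each M step is applied to a convex combination of the initial statistic and of conditional expectations already computed. With $n$ examples and no bound on the variance, the known positive algorithms reach an $\epsilon$-approximate stationary point with $O(n/\epsilon)$ conditional expectations.

We show that the answer depends on the dimension $q$ of the statistic. With $r=\min(q,n)$, we give a positive algorithm of cost
$$O\big(n+(\sqrt n+r\log(en/r))/\epsilon\big).$$
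It attains the rate of SPIDER-EM when $q\le\sqrt n/\log n$. We also exhibit a latent variable model on which every positive algorithm needs $\Omega(r/\epsilon)$ conditional expectations, so negative weights are necessary for that rate in high dimension. A second lower bound shows that, for $q\ge4+\log_2n$, our algorithm is optimal among positive algorithms up to the logarithm.

**Keywords:** Incremental Expectation Maximization; finite-sum optimization; variance reduction; oracle complexity; random linear programs.

## 1 Introduction

The Expectation Maximization (EM) algorithm of Dempster, Laird and Rubin (1977) minimizes the negative log-likelihood of a latent variable model. For $n$ independent examples and a curved exponential family, the objective is
$$F(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta)+\mathsf R(\theta),\qquad \mathcal L_i(\theta)=-\log\int \tilde h_i(z)\,e^{\langle s_i(z),\phi(\theta)\rangle}\mu(\mathrm dz),\tag{1}$$
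where $s_i$ and $\phi$ take values in $\mathbb R^q$. The E step averages the $n$ conditional expectations $\bar s_i(\theta)$ of the statistics $s_i$. The M step maps the average $s$ to a parameter $\mathsf T(s)$.

Incremental algorithms compute only a few conditional expectations between two M steps. The *incremental EM* (iEM) of Neal and Hinton (1998) reaches an $\epsilon$-approximate stationary point with $O(n/\epsilon)$ of them (Karimi et al., 2019b). The *Online EM* of Cappé and Moulines (2009) needs $O(\epsilon^{-2})$, under a bound on the variance (Karimi et al., 2019a). Control variates reduce the cost to $O(n+n^{2/3}/\epsilon)$ for *sEM-vr* and *Fast Incremental EM* (FIEM); see Chen et al. (2018), Karimi et al. (2019b) and Fort, Gach and Moulines (2020). The cost of *SPIDER-EM* is $O(n+\sqrt n/\epsilon)$ (Fort, Moulines and Wai, 2020).

The analyses of these faster algorithms take $\mathsf T$ to be defined on all of $\mathbb R^q$. Fort, Gach and Moulines (2020) point out that this fails for Gaussian mixtures. In their supplementary material, they follow the weights that each algorithm gives to the examples. These weights stay nonnegative for EM, iEM and Online EM, but may become negative for FIEM.

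This raises the question studied here: **how fast can an EM algorithm be if it never uses a negative weight?** Each M step of such an algorithm is a fit to a weighted sample. The algorithm stays in any convex set that contains its initial value and the conditional expectations, without knowing that set. By contrast, 3P-SPIDER (Fort and Moulines, 2023) enforces the constraint through a variable metric projection onto a given domain.

The first goal of this paper is to design a fast positive algorithm, *hull-EM* (Section 2.3). It keeps the memory table of FIEM, but uses the convex hull of the table in place of its average. The average may lag about $\sqrt n$ iterations behind the current E step. We prove that the hull lags only a bounded number of iterations behind, once the mini-batch size exceeds a multiple of $\sqrt n+q\log n$ (Section 3.1). This gives the upper bound of the abstract (Section 3.2).

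The second goal is to prove lower bounds (Section 3.3). Every positive algorithm needs $\Omega((q\wedge n)/\epsilon)$ conditional expectations on an explicit model (Section 4). If it also limits the weight of each example to $1/n$, as iEM does, it needs $\Omega(n/\epsilon)$ even when $q=1$. Section 5 applies hull-EM to Gaussian mixtures, and Section 6 contains the proofs.

Our main tool is the argument of Karp (1987) and Dyer, Frieze and McDiarmid (1986) for linear programs with random costs; here the costs are the ages of the table entries. Positive reweighting has been used in convex optimization by Cosentino, Oberhauser and Abate (2020), who run gradient steps on a Carathéodory subsample, without a worst-case gain over batch descent. Hayakawa, Lyons and Oberhauser (2021) determine, in terms of Tukey depth, when the hull of an i.i.d. sample contains a given point. We need no depth assumption.

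For unrestricted gradient methods, Peng, Tang and Jia (2026) prove that the rate $\sqrt n/\epsilon$ is optimal when the dimension may grow with the budget. Our second lower bound hides a small mean in a table of signs, as theirs does. It uses positivity to work in dimension $O(\log n)$, whatever $\epsilon$.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\dot V$ for the gradient of $V$, and $\operatorname{conv}$ for the convex hull. The minimum and maximum of $a$ and $b$ are $a\wedge b$ and $a\vee b$.

## 2 Positive EM algorithms for finite-sum optimization

### 2.1 EM in the expectation space

Let $\mathsf T(s)$ be the minimizer of $\theta\mapsto\mathsf R(\theta)-\langle s,\phi(\theta)\rangle$, when it exists and is unique. Set
$$G_i=\bar s_i\circ\mathsf T,\qquad G=\frac1n\sum_{i=1}^nG_i,\qquad h(s)=G(s)-s,\qquad V=F\circ\mathsf T .$$
EM iterates $G$ from a point $\widehat S^0$, and its fixed points are the zeros of $h$. A random point $S$ is an *$\epsilon$-approximate stationary point* if $\mathbb E\|h(S)\|^2\le\epsilon$.

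**A1.** There is a convex set $\mathcal K\subseteq\mathbb R^q$ containing $\widehat S^0$ such that each $G_i$ is defined on $\mathcal K$ and maps it into itself.

**A2.** Each $G_i$ is Lipschitz on $\mathcal K$ with constant $L_i>0$. We set $L=n^{-1}\sum_iL_i$.

**A3.** The function $V$ is continuously differentiable near $\mathcal K$, and $\Delta=V(\widehat S^0)-\inf_{\mathcal K}V$ is finite. On $\mathcal K$, $\dot V$ is $L_{\dot V}$-Lipschitz and $\dot V(s)=-B(s)h(s)$, where $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.

The assumptions of Fort, Gach and Moulines (2020), with $V$ bounded below, give A1–A3 with $\mathcal K=\mathbb R^q$. The identity $\dot V=-Bh$ goes back to Delyon, Lavielle and Moulines (1999). Nothing is assumed about the spread of the points $G_i(s)$.

### 2.2 Positive algorithms

A *call* at $(i,s)$ returns the *answer* $G_i(s)$. The cost of an algorithm is its expected number of calls. Let $\mathcal H_t$ be the convex hull of $\widehat S^0$ and the first $t$ answers.

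An algorithm is **positive** if call $t+1$ is always made at a point of $\mathcal H_t$ and the output lies in the last hull. It is **balanced** if, in addition, each of these points is a convex combination in which the answers of any one example have total weight at most $1/n$. With step sizes in $(0,1]$, EM and iEM are balanced and Online EM is positive.

Under A1, a positive algorithm never leaves $\mathcal K$. Conversely, consider a deterministic rule that sees only $\widehat S^0$ and the answers, and stays in $\mathcal K$ for all maps satisfying A1–A2. It must be positive. Indeed, replace $\mathcal K$ by $\mathcal H_t$ and compose each $G_i$ with the projection onto $\mathcal H_t$. This preserves A1, A2 and the first $t$ answers.

### 2.3 The hull-EM algorithm

Set $\pi_i=L_i/(nL)$. Taking a common upper bound for the $L_i$ gives uniform sampling.

> **Algorithm 1 (hull-EM).** *Data:* positive integers $K_{\max},m,b$; a step size $\gamma\in(0,1]$; $\widehat S^0$.
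>
> For $k=0,\dots,K_{\max}-1$:
>
> 1. If $m$ divides $k$, set $\mathsf S_{k,i}=G_i(\widehat S^k)$ for all $i$, and $U_k=n^{-1}\sum_i\mathsf S_{k,i}$.
> 2. Otherwise, with all draws independent:
>    - for each $i$, set $\mathsf S_{k,i}=G_i(\widehat S^k)$ with probability $1-e^{-b\pi_i}$, and $\mathsf S_{k,i}=\mathsf S_{k-1,i}$ otherwise;
>    - draw $J_1,\dots,J_b$ from $\pi$ and set
>    $$U_k=U_{k-1}+\frac1b\sum_{j=1}^b\frac{G_{J_j}(\widehat S^k)-G_{J_j}(\widehat S^{k-1})}{n\pi_{J_j}} .$$
> 3. Let $P_k$ be the Euclidean projection of $U_k$ onto $\mathcal C_k=\operatorname{conv}\{\mathsf S_{k,1},\dots,\mathsf S_{k,n}\}$.
> 4. Set $\widehat S^{k+1}=\widehat S^k+\gamma(P_k-\widehat S^k)$.

Here $U_k$ is the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), also used by SPIDER-EM. It is never passed to $\mathsf T$; it only serves to select nonnegative weights on the table. Hence hull-EM is positive.

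The algorithm performs $K_{\max}$ M steps, and its cost is at most $n+K_{\max}(n/m+3b)$. Like FIEM, it stores $n$ vectors. Step 3 is a convex quadratic program in $n$ variables. It uses no call, and our bounds do not count its arithmetic cost.

## 3 Nonasymptotic bounds for positive algorithms

### 3.1 A general result

The first result compares the distance from the exact E step to the hull with the length of one step.

**Theorem 1.** *Assume A1 and A2. Let $\gamma\le1\wedge(4L)^{-1}$ and*
$$b\ge7m+2q\log(18m).\tag{2}$$
*Then Algorithm 1 satisfies*
$$\sum_{k=0}^{K_{\max}-1}\mathbb E\,\operatorname{dist}\big(G(\widehat S^k),\mathcal C_k\big)^2\le37L^2\sum_{k=0}^{K_{\max}-1}\mathbb E\|\widehat S^{k+1}-\widehat S^k\|^2 .$$

The proof is in Section 6.1. The idea is as follows, for equal $L_i$. Fix $s$ and consider the probability vectors $w$ such that $\sum_iw_iG_i(s)=G(s)$. If $s$ is the current iterate, the error of $\sum_iw_i\mathsf S_{k,i}$ is controlled by the mean age of the entries under $w$.

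The uniform vector is feasible, with mean age up to order $n/b$. However, minimizing the mean age is a linear program with $q+1$ constraints and independent random costs. Its value is $O(q/b)$, whatever the geometry of the points. Since the iterate depends on the ages, we need this bound for all $s$ in a net, which produces the logarithm.

### 3.2 A uniform random stopping rule for a $(\sqrt n+q\log n)$-complexity

As in Ghadimi and Lan (2013), the output is $\widehat S^K$, where $K$ is uniform on $\{0,\dots,K_{\max}-1\}$ and independent of the path.

**Proposition 2 (application of Theorem 1).** *Assume A1–A3 and (2). With*
$$\gamma=1\wedge\frac{v_{\min}}{2L_{\dot V}}\wedge\frac1{10L}\sqrt{\frac{v_{\min}}{v_{\max}}},$$
*Algorithm 1 satisfies*
$$\mathbb E\|h(\widehat S^K)\|^2\le\frac{2\Delta}{\gamma\,v_{\min}K_{\max}}.$$
*Choose $m=\lceil n/(\sqrt n+q)\rceil$ and the smallest $b$ allowed by (2). With $r=q\wedge n$ and an absolute constant $C$, the cost is at most*
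$$n+CK_{\max}\big(\sqrt n+r\log(en/r)\big).$$

The proof is in Section 6.2. The step size does not depend on $n$, $q$ or $\epsilon$, and $K_{\max}=O(1/\epsilon)$ suffices. Thus hull-EM improves on the rate $n/\epsilon$ whenever $q=o(n)$. It has the rate of SPIDER-EM when $q\le\sqrt n/\log n$.

If $\mathcal K$ is closed and a projection onto it is supplied, one may use $\mathcal K$ in place of $\mathcal C_k$. The same proof then gives the bound without the term in $r$. We show next that this term is unavoidable for positive algorithms.

### 3.3 Lower bounds

Let $\mathcal P(n,q)$ be the class of all families $(\mathcal K,\widehat S^0,G_1,\dots,G_n,V)$ that satisfy A1–A3 with $L_i=L_{\dot V}=2$, $B=\mathrm I$ and $\Delta\le1$.

**Proposition 3.** *Let $n,q\ge1$ and $\epsilon\le2^{-12}$. There is a model of the form (1), belonging to $\mathcal P(n,q)$ with $\mathcal K=\mathbb R^q$, with the following property. Any path of a positive algorithm whose output satisfies $\|h\|^2\le4\epsilon$ contains at least $2^{-14}(q\wedge n)/\epsilon$ calls. For a balanced algorithm, it contains at least $2^{-14}n/\epsilon$ calls.*

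The model is given in Section 4 and the proof in Section 6.3. The bound holds path by path, even if the algorithm knows the model. FIEM and SPIDER-EM keep their guarantees on this model. For small $\epsilon$, they therefore beat every positive algorithm when $q\wedge n\gg n^{2/3}$ and $q\wedge n\gg\sqrt n$, respectively.

Let $\mathsf C(n,q,\epsilon)$ be the least worst-case cost of a positive algorithm that returns an $\epsilon$-approximate stationary point on all of $\mathcal P(n,q)$. The algorithm may be randomized, and it learns about the $G_i$ only through calls.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for $q\ge4+\log_2n$, $\epsilon\le2^{-12}$ and $r=q\wedge n$,*
$$c\Big(n+\frac{\sqrt n+r}{\epsilon}\Big)\le\mathsf C(n,q,\epsilon)\le C\Big(n+\frac{\sqrt n+r\log(en/r)}{\epsilon}\Big).$$

The proof is in Section 6.4. The two sides have the same order when $q\le\sqrt n/\log n$, and when $q$ is at least a fixed fraction of $n$. We do not know whether the logarithm is needed in between. The maps used for the term $\sqrt n/\epsilon$ satisfy A1–A3 but, unlike those of Proposition 3, are not claimed to come from a model (1).

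## 4 A toy example

We describe the model of Proposition 3. Set $\kappa=256\epsilon\le1/16$ and $r=q\wedge n$. Split the examples into $r$ groups with proportions $\beta_1,\dots,\beta_r\le2/r$. Identify $\{y\in\mathbb R^r:\sum_cy_c=0\}$ isometrically with a subspace of $\mathbb R^{q-1}$.

For $i$ in group $c$, set $a_i=M(\mathbf e_c-\beta)$, where $\mathbf e_c$ is the $c$-th basis vector of $\mathbb R^r$ and $M^2=128\,r\log(2r)/\kappa$. Then $\sum_ia_i=0$.

Take $\theta\in\mathbb R^q$, $\phi(\theta)=\theta$, $\mathsf R(\theta)=\|\theta\|^2/2$ and $\tilde h_i=1$, so that $\mathsf T(s)=s$. The latent variable is $z=(u,\xi)\in\{0,1\}\times\mathbb R^q$, and $\mu$ is the product of the counting measure and the standard Gaussian measure. Set
$$s_i(u,\xi)=(0,a_i)+(\Lambda-u\kappa\mathrm I)^{1/2}\xi,\qquad\Lambda=\operatorname{diag}(1,\kappa,\dots,\kappa).$$

Write $s=(x,y)\in\mathbb R\times\mathbb R^{q-1}$ and $p=p(s)=(1+e^{\kappa\|s\|^2/2})^{-1}\le1/2$. Gaussian integration gives
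$$-\mathcal L_i(s)=\langle a_i,y\rangle+\tfrac12\langle s,\Lambda s\rangle+\log\big(1+e^{-\kappa\|s\|^2/2}\big).$$
Since $G_i=-\dot{\mathcal L}_i$, we obtain
$$G_i(s)=\big((1-\kappa p)x,\ a_i+\kappa(1-p)y\big),\qquad V(s)=\tfrac{1-\kappa}2\|y\|^2-\log\big(1+e^{-\kappa\|s\|^2/2}\big).\tag{3}$$

The Jacobian of $G_i$ is $\Lambda-\kappa p\mathrm I+\kappa^2p(1-p)ss^T$. Its spectrum lies in $[0,1+\kappa]$, because $p\kappa\|s\|^2\le2/e$. Moreover $\dot V=-h$. With $\widehat S^0=(\kappa^{-1/2},0)$ we have $\Delta\le\log2$, so the model belongs to $\mathcal P(n,q)$.

In this model, $x$ makes substantial progress only when $y$ is small. A convex combination of answers has a small $y$ only if it involves most of the groups.

## 5 Mixture of Gaussian distributions

Consider $g$ Gaussian components in $\mathbb R^p$ with a common covariance matrix, and observations satisfying $\|y_i\|\le Y$. We use the full statistic
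$$S(z,y)=\big((1_{z=l})_{l<g},\ (1_{z=l}\,y)_{l\le g},\ yy^T\big),\qquad q=g-1+gp+p(p+1)/2,$$
and set $s_i(z)=S(z,y_i)$. In the MNIST experiment of Fort, Gach and Moulines (2020), this gives $q=461$ for $n=60000$.

The complete data form a minimal regular exponential family. Let $\theta$ be its natural parameter and $\Psi$ its log-partition function. Then $\dot\Psi$ is a smooth diffeomorphism onto the interior $\mathcal M$ of the convex hull of the range of $S$ (Brown, 1986, Theorem 3.6, and $\ddot\Psi\succ0$). With a conjugate penalty of weight $\upsilon>0$ centered at $s_\circ\in\mathcal M$,
$$\mathsf R(\theta)=(1+\upsilon)\Psi(\theta)-\upsilon\langle s_\circ,\theta\rangle,\qquad\mathsf T(s)=\dot\Psi^{-1}\Big(\frac{s+\upsilon s_\circ}{1+\upsilon}\Big).$$
The domain of $\mathsf T$ is the open set $\mathcal D=(1+\upsilon)\mathcal M-\upsilon s_\circ$. It is not all of $\mathbb R^q$, so the published bounds for FIEM and SPIDER-EM do not apply.

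**Corollary 5.** *Let $\mathcal K=\operatorname{conv}\{S(z,y):z\le g,\ \|y\|\le Y\}$ and $\widehat S^0\in\mathcal K$. Every M step of hull-EM returns positive mixture weights and a positive definite covariance matrix. An $\epsilon$-approximate stationary point is reached at cost $O(n+\sqrt n/\epsilon)$, with a constant depending only on $g,p,Y,\upsilon$ and $s_\circ$.*

*Proof.* The set $\mathcal K$ is compact and $\mathcal K\subset\overline{\mathcal M}\subset\mathcal D$. It contains all the conditional expectations, which gives A1 and the first claim.

Since $\dot{\mathsf R}(\mathsf T(s))=s$, the chain rule gives $\dot V=-Bh$ with $B=((1+\upsilon)\ddot\Psi\circ\mathsf T)^{-1}$. Both $G_i(s)$ and $\mathcal L_i(\mathsf T(s))$ are smooth functions of $(s,y_i)\in\mathcal D\times\mathbb R^p$. By compactness, A2 and A3 hold with constants independent of $n$ and of the data. Proposition 2 concludes the proof. ∎

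## 6 Proofs

### 6.1 Proof of Theorem 1

Call *epoch* the iterations from one multiple of $m$ up to, but excluding, the next. It suffices to prove the inequality on one epoch, conditionally on its past. Relabel its iterations $k=0,\dots,m'-1$, with $m'\le m$.

Set $D_k=\operatorname{dist}(G(\widehat S^k),\mathcal C_k)$ and, for $k\ge1$,
$$d_k=\|\widehat S^k-\widehat S^{k-1}\|,\qquad\ell_k=\sum_{j=1}^kd_j,\qquad M_k=\max_{1\le\tau\le k}\frac1\tau\sum_{j=k-\tau+1}^kd_j .$$
The discrete maximal inequality of Hardy and Littlewood (1930) states that, for any nonnegative sequence $(d_k)$ and any $N$,
$$\sum_{k=1}^NM_k^2\le4\sum_{k=1}^Nd_k^2.\tag{4}$$

**Step 1. A deterministic bound.** We have $P_0=U_0=G(\widehat S^0)$. Hence $D_0=0$, and $d_1=\gamma\|h(\widehat S^0)\|$ is fixed by the conditioning.

The average of the table lies in $\mathcal C_k$, so $D_k\le L\ell_k$. By the choice of $\pi$, $\|U_j-U_{j-1}\|\le Ld_j$, so $\|U_k-G(\widehat S^k)\|\le2L\ell_k$. Since a projection is nonexpansive,
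$$\|P_k-G(\widehat S^k)\|\le\|U_k-G(\widehat S^k)\|+D_k.\tag{5}$$
The field $h$ is $(1+L)$-Lipschitz. Thus, for $k\ge1$,
$$d_{k+1}\le d_1+\gamma(1+4L)\ell_k\le3\ell_k ,$$
and therefore
$$d_1\le\ell_k\le4^{k-1}d_1.\tag{6}$$
If $d_1=0$, all the $D_k$ vanish. Assume from now on that $d_1>0$.

**Step 2. A net.** For $j=0,\dots,m-1$, choose a maximal $(4^jd_1/m)$-separated subset of
$$\{s\in\mathcal K:\|s-\widehat S^0\|\le4^{j+1}d_1\}.$$
Let $\mathcal N$ be the union of these subsets. It does not depend on the draws of the epoch, and a volume comparison gives $|\mathcal N|\le m(9m)^q$.

For $1\le k<m'$, (6) provides a $j$ in this range with $4^jd_1\le\ell_k<4^{j+1}d_1$. Hence some $s\in\mathcal N$ satisfies
$$\|s-\widehat S^k\|\le\ell_k/m\le M_k.\tag{7}$$

**Step 3. A random linear program.** Let $\tau_{k,i}\in\{0,\dots,k\}$ be the time since entry $i$ was last refreshed, so that $\mathsf S_{k,i}=G_i(\widehat S^{k-\tau_{k,i}})$. For fixed $k$, the vector $(\tau_{k,i})_i$ has the law of $(k\wedge\lfloor E_i/(b\pi_i)\rfloor)_i$, where the $E_i$ are independent standard exponential variables. In this representation, $L_i\tau_{k,i}\le nLE_i/b$.

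For fixed $s\in\mathcal K$, define
$$Z_k(s)=\min\Big\{\sum_iw_iL_i\tau_{k,i}:\ w\ge0,\ \sum_iw_i=1,\ \sum_iw_iL_i=L,\ \sum_iw_iG_i(s)=G(s)\Big\}.$$
The uniform vector satisfies these $q+2$ equations. Apply Lemma 6 below with $\omega=nw$, and then Markov's inequality. This gives
$$\mathbb P(Z_k(s)>L)\le2^{q+2}e^{-b/2}.$$
Let $\mathcal E$ be the event that $Z_k(s)\le L$ for all $k<m'$ and all $s\in\mathcal N$. By (2), and since $e^{7/2}>32$,
$$\mathbb P(\mathcal E^c)\le4m^2(18m)^qe^{-b/2}\le4m^2\,32^{-m}\le16^{1-m}.\tag{8}$$

**Step 4. Conclusion.** On $\mathcal E$, take $s$ as in (7) and $w$ optimal for $Z_k(s)$. Then $\|\widehat S^{k-\tau_{k,i}}-s\|\le(\tau_{k,i}+1)M_k$, so
$$\begin{aligned}D_k&\le\Big\|\sum_iw_i\big(\mathsf S_{k,i}-G_i(s)\big)\Big\|+\|G(s)-G(\widehat S^k)\|\\&\le M_k\sum_iw_iL_i(\tau_{k,i}+1)+LM_k\le3LM_k .\end{aligned}$$
By (4), $\sum_{k<m'}D_k^2\le36L^2\sum_{k=1}^{m'}d_k^2$ on $\mathcal E$.

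On $\mathcal E^c$, Step 1 gives $\sum_{k<m'}D_k^2\le16^{m-1}L^2d_1^2$. By (8), this event contributes at most $L^2d_1^2$ to the expectation. Adding the two bounds gives the constant 37. ∎

### 6.2 Proof of Proposition 2

Set $H_k=P_k-\widehat S^k$ and $\eta_k=H_k-h(\widehat S^k)=P_k-G(\widehat S^k)$. All sums run over $0\le k<K_{\max}$.

Within an epoch, $U_k-G(\widehat S^k)$ is a martingale started at zero. Its increment at time $k$ is the centered average of $b$ conditionally independent vectors of norm at most $L\gamma\|H_{k-1}\|$. Each increment enters at most $m$ terms of the sum below, so
$$\sum_k\mathbb E\|U_k-G(\widehat S^k)\|^2\le\frac mbL^2\gamma^2\sum_k\mathbb E\|H_k\|^2 .$$
We have $m/b\le1/7$ and $\sqrt{37}+7^{-1/2}<7$. Thus (5), Theorem 1 and Minkowski's inequality yield
$$\sum_k\mathbb E\|\eta_k\|^2\le49L^2\gamma^2\sum_k\mathbb E\|H_k\|^2.\tag{9}$$

We now use the usual descent argument in the metric $B$. At $\widehat S^k$,
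$$-2\langle Bh,H_k\rangle=\langle B\eta_k,\eta_k\rangle-\langle Bh,h\rangle-\langle BH_k,H_k\rangle .$$
The segment $[\widehat S^k,\widehat S^{k+1}]$ lies in $\mathcal K$, so A3 gives
$$V(\widehat S^{k+1})-V(\widehat S^k)\le\frac\gamma2\Big(v_{\max}\|\eta_k\|^2-v_{\min}\|h(\widehat S^k)\|^2-(v_{\min}-\gamma L_{\dot V})\|H_k\|^2\Big).$$
Sum over $k$, take expectations and apply (9). The choice of $\gamma$ ensures $\gamma L_{\dot V}+49v_{\max}L^2\gamma^2\le v_{\min}$. Hence
$$\frac{\gamma v_{\min}}2\sum_k\mathbb E\|h(\widehat S^k)\|^2\le\Delta,$$
which is the first claim.

If $q\ge n$, then $m=1$ and each iteration makes exactly $n$ calls. If $q<n$, then $n/m\le\sqrt n+q$ and $m\le2\sqrt n\wedge(2n/q)$. In that case $n/m+3b=O(\sqrt n+q\log(en/q))$. ∎

### 6.3 Proof of Proposition 3

We use the model of Section 4. By (3), every point of every hull has $0\le x\le\kappa^{-1/2}$, and its component $y$ lies in the subspace identified in Section 4. A call at $(x,y)$ returns a first coordinate at least $x-p\sqrt\kappa$.

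**Step 1. The distance to travel.** We have $h(s)=-\big(\kappa px,\ (1-\kappa+\kappa p)y\big)$. Suppose that a point of a hull satisfies $\|h\|\le2\sqrt\epsilon=\sqrt\kappa/8$. Then $\|y\|\le1$, so $\kappa\|s\|^2\le2$ and $p\ge1/4$. It follows that $x\le\kappa^{-1/2}/2$. The minimum of $x$ over the hull must therefore decrease by at least $\kappa^{-1/2}/2$.

**Step 2. The progress in one window.** Split the calls into consecutive windows of $\lfloor r/8\rfloor+1\le r$ calls. Let $X$ be the minimum of $x$ over the hull when a window starts. Let $X-u_t$ be this minimum after $t$ calls of the window.

Consider call $t+1$, where $t\le r/8$. Write its point $(x,y)$ as a convex combination, and let $w$ be the total weight of the $t$ answers of the window. Then $x\ge X-wu_t$.

If $w\le1/2$, the bound $p\le1/2$ gives
$$u_{t+1}\le u_t\vee\frac{u_t+\sqrt\kappa}2.\tag{10}$$

Suppose now that $w>1/2$. Let $\mathcal G$ be the set of groups visited by these $t$ calls, and set $\lambda(y)=M^{-1}\sum_{c\in\mathcal G}y_c$. Since $|\lambda(a_i)|\le1$, induction with (3) gives $|\lambda|\le2$ on all hulls.

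We have $\sum_{c\in\mathcal G}\beta_c\le1/4$. Each answer of the window thus has $\lambda\ge3/4-2\kappa\ge5/8$. The earlier answers and $\widehat S^0$ have $\lambda\ge-1/4-2\kappa\ge-3/8$. Hence $\lambda(y)\ge w-3/8>1/8$, and $\|y\|\ge M/(8\sqrt r)$. By the choice of $M$, this implies $p\le1/r$, so
$$u_{t+1}\le u_t+\sqrt\kappa/r.\tag{11}$$
By induction, (10) and (11) give $u_t\le(1+t/r)\sqrt\kappa\le2\sqrt\kappa$ throughout the window.

**Step 3. Conclusion.** At least $1/(4\kappa)\ge4$ windows are needed, so at least $1/(8\kappa)$ are complete. The number of calls is at least $r/(64\kappa)=2^{-14}r/\epsilon$.

For a balanced algorithm, use windows of $\lfloor n/8\rfloor+1$ calls. Then $w\le t/n\le1/2$, so (10) always applies. The same count gives $2^{-14}n/\epsilon$. ∎

### 6.4 Proof of Theorem 4

The upper bound is Proposition 2. For the lower bound, call a run *successful* if its output satisfies $\|h\|\le2\sqrt\epsilon$. By Markov's inequality, this has probability at least $3/4$.

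Proposition 3 gives the term $r/\epsilon$, and the whole lower bound when $n<2^{20}$. Assume $n\ge2^{20}$. We draw the problem at random and bound the average cost.

We use the following fact. A sum of at least $n/2$ independent uniform signs has atoms of mass at most $\sqrt{2/n}$, spaced by 2. It therefore falls in a given interval of half-length $\rho$ with probability at most
$$(\rho+1)\sqrt{2/n}.\tag{12}$$

**Step 1. The term $n$.** Let $G_i\equiv(\pm\sqrt n,0,\dots,0)$ with independent uniform signs, conditioned on $\|G\|^2\le2$. This event has probability at least $1/2$. With $\mathcal K=\mathbb R^q$, $\widehat S^0=0$ and $V(s)=\|s-G\|^2/2$, the problem belongs to $\mathcal P(n,q)$.

By (12), success after at most $n/2$ calls has probability at most $2(2\sqrt{\epsilon n}+1)\sqrt{2/n}\le1/4$. The cost is therefore at least $n/4$.

**Step 2. A sequence of walls.** Set
$$d=q-1,\qquad\sigma=640\sqrt n,\qquad\ell=8\sigma,\qquad N=\lfloor1/(96\epsilon\ell)\rfloor .$$
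If $N=0$, then $\sqrt n/\epsilon=O(n)$ and Step 1 suffices. Assume $N\ge1$.

Independently for $j=0,\dots,N-1$, draw $a_{j,1},\dots,a_{j,n}$ i.i.d. uniformly from $\{\pm\sigma/\sqrt d\}^d$. Condition their average $\bar a_j$ on $\|\bar a_j\|^2\le2\sigma^2/n$. This event has probability at least $1/2$, and it implies $\|\bar a_j\|\le906$.

Let $\varphi(u)=3u^2-2u^3$ on $[0,1]$, extended by 0 on the left and by 1 on the right. Then $0\le\varphi'\le\varphi'(1/2)=3/2$ and $|\varphi''|\le6$. Also $\varphi'(u)\le6u$ for $u\ge0$. Define
$$\zeta(t)=\varphi\Big(\frac t\ell\Big)-\varphi\Big(\frac t\ell-4\Big),\qquad\psi(t)=10\varphi\Big(\frac{t-2\ell}{10}\Big)-10\varphi\Big(\frac{t-2\ell}{10}-1\Big),$$
and $\chi_j(y)=\varphi(\|y-\bar a_j\|/10)$.

*Block $j$* is the set of $(x,y)\in\mathbb R\times\mathbb R^d$ with $t=x-5j\ell\in[0,5\ell)$. On it, set
$$V_i(x,y)=\tfrac12\|y\|^2-x-\zeta(t)\langle a_{j,i},y\rangle+\psi(t)\chi_j(y).$$
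The last term is a wall with a gate at $y=\bar a_j$. For $x<0$, set $V_i=\frac12\|y\|^2-x$. For $x\ge X=5N\ell$, set $V_i=\frac12\|y\|^2-X-1+e^{X-x}$. Finally, let
$$G_i(s)=s-\dot V_i(s),\qquad V=\frac1n\sum_iV_i,\qquad\mathcal K=\mathbb R\times\{\|y\|\le2\sigma\},\qquad\widehat S^0=0 .$$

The $y$-component of $G_i$ has norm at most $\sigma+3/2$, so A1 holds. The functions $V_i$ are $C^1$ and piecewise $C^2$. On $\mathcal K$, the Hessian of the term in $\zeta$ has norm at most $12\sigma^2/\ell^2+3\sigma/(2\ell)=3/8$. The Hessian of the wall has norm at most $0.6+0.225$. These two Hessians have disjoint supports. Hence $V_i-\|y\|^2/2$ has a 1-Lipschitz gradient on $\mathcal K$, and $G_i$ and $\dot V=-h$ are 2-Lipschitz.

Moreover, $V(0)-\inf V\le X+1+640^2\le6N\ell$. Replace $V_i(s)$ by $16\epsilon\,V_i(s/(4\sqrt\epsilon))$ and $\mathcal K$ by $4\sqrt\epsilon\,\mathcal K$. This gives a problem in $\mathcal P(n,q)$. We keep working in the unscaled variables, in which success means $\|h\|\le1/2$.

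**Step 3. Success requires $x\ge X$.** For $x<0$, we have $h^x=1$. In block $j$,
$$h^x=1+\zeta'\langle\bar a_j,y\rangle-\psi'\chi_j,\qquad h^y=\zeta\bar a_j-y-\psi\dot\chi_j .$$
Suppose that $\|h^y\|\le1$.

- If $t\in[\ell,4\ell]$, then $\zeta=1$ and $\zeta'=0$. Since $\psi\dot\chi_j$ is a nonnegative multiple of $y-\bar a_j$, we get $\|y-\bar a_j\|\le1$. Thus $\chi_j\le0.03$ and $h^x>0.9$.
- Otherwise $\psi=\psi'=0$ and $\|y\|\le907$. Thus $h^x\ge1-1.5\cdot10^6/\ell>0.7$.

**Step 4. Success requires finding every gate.** A *hit* in block $j$ is a call made in that block with $\|y-\bar a_j\|<10$. Set $x_j=5j\ell+2\ell+5$. Consider a call with $x\le x_j$ that is not such a hit.

- If $x\le5j\ell+\ell$, the first coordinate of the answer exceeds $x$ by at most $5/2+3\sigma^2/\ell\le\ell$.
- Otherwise this coordinate equals $x+1-\psi'(t)$. This expression is nondecreasing in $x$, because $|\psi''|\le0.6$. Its value at $x_j$ is $x_j-1/2$.

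In both cases the answer lies in $\{x\le x_j\}$. Without a hit in block $j$, all the hulls stay in this half-space. By Step 3, a successful run of a positive algorithm has a hit in every block.

**Step 5. Each gate costs of order $n$ calls.** Fix $j$, the other blocks and the random seed of the algorithm. Remove for now the conditioning on $\bar a_j$. Consider an auxiliary run in which $\chi_j$ is replaced by 1, stopped if the algorithm is undefined on its history. It makes the same calls as the true run, up to and including the first hit in block $j$.

In the auxiliary run, a call of index $i$ in block $j$ depends on that block only through $a_{j,i}$. The other calls do not depend on it. Thus, at each of the first $\lfloor n/2\rfloor$ calls in the block, at least $n/2$ of the vectors $a_{j,i}$ are unread. Given the vectors already read, they are independent and uniform.

A hit requires at least $d/2$ coordinates of $y-\bar a_j$ to be at most $10\sqrt{2/d}$ in absolute value. These $d$ events are conditionally independent. By (12) with $\rho=\sqrt{2n}/64$, each has probability at most $1/16$. So the call is a hit with probability at most $2^d16^{-d/2}=2^{-d}$.

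Take a union bound over the $\lfloor n/2\rfloor$ calls, and restore the conditioning at the price of a factor 2. A hit occurs among them with probability at most $n2^{-d}\le1/8$.

By Step 4, block $j$ receives more than $n/2$ calls with probability at least $3/4-1/8$. The cost is therefore at least $5nN/16\ge c\sqrt n/\epsilon$. ∎

### 6.5 Auxiliary result

The following lemma is an exponential-moment form of the inequality of Dyer, Frieze and McDiarmid (1986). As in their proof, we condition on the optimal basis.

**Lemma 6.** *Let $A$ be a real $d\times n$ matrix, and let $E=(E_1,\dots,E_n)$ have independent standard exponential entries. Let $\mathbf 1$ be the vector of ones, and set*
$$Z=\min\{\langle E,\omega\rangle:\ \omega\ge0,\ A\omega=A\mathbf 1\}.$$
*Then $\mathbb E\,e^{Z/2}\le2^d$.*

*Proof.* The case $A=0$ is trivial. After deleting redundant rows, we may assume that $A$ has rank $d\ge1$. A *basis* is a set $\mathcal J$ of $d$ columns such that $A_{\mathcal J}$ is invertible.

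Choose $\omega^0\in(0,1)^n$ such that, for every basis, no coordinate of $A_{\mathcal J}^{-1}A\omega^0$ vanishes. This excludes finitely many hyperplanes. Let $Z^0$ be the value of the program with right-hand side $A\omega^0$. This program is nondegenerate, so its vertices correspond one to one to its feasible bases.

For a feasible basis $\mathcal J$ and $u\in\mathbb R_+^{\mathcal J}$, set
$$f_i(u)=u^TA_{\mathcal J}^{-1}A_i,\qquad\Phi(u)=\sum_{i=1}^n(f_i(u)\vee0),$$
where $A_i$ is the $i$-th column. Note that $f_i(u)=u_i$ for $i\in\mathcal J$.

By nondegeneracy, the vertex of $\mathcal J$ is optimal exactly on the event
$$\Omega_{\mathcal J}=\{E_i\ge f_i(E_{\mathcal J})\text{ for all }i\}.$$
Some vertex is optimal, and distinct vertices almost surely have distinct costs. These events therefore form a partition, up to null sets. On $\Omega_{\mathcal J}$,
$$Z^0=\sum_if_i(E_{\mathcal J})\,\omega_i^0\le\Phi(E_{\mathcal J}).$$

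Integrate out the $E_i$ with $i\notin\mathcal J$. Since $\Phi$ is positively homogeneous,
$$\mathbb E\big[e^{\Phi(E_{\mathcal J})/2}1_{\Omega_{\mathcal J}}\big]=\int_{\mathbb R_+^d}e^{-\Phi(u)/2}\,\mathrm du=2^d\int_{\mathbb R_+^d}e^{-\Phi(u)}\,\mathrm du=2^d\,\mathbb P(\Omega_{\mathcal J}).$$
Summing over the feasible bases gives $\mathbb E\,e^{Z^0/2}\le2^d$.

Adding $\mathbf 1-\omega^0$ to an optimal solution shows that $Z\le Z^0+\langle E,\mathbf 1-\omega^0\rangle$. Let $\omega^0\to\mathbf 1$ and apply Fatou's lemma. ∎
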